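# A polynomial-time bound on one-way distillable entanglement and quantum capacity that is at least as tight as every degradable extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to bound the one-way distillable entanglement or the quantum capacity is to find a degradable extension, or a decomposition into degradable and anti-degradable parts. Finding the best one is a non-convex problem, and no bound on the dimension of the extension is known. We show that this search can be bypassed. For every finite-dimensional bipartite state and channel, we define an additive upper bound that is at least as tight as every degradable extension. It can be computed to additive error $\varepsilon$ in time polynomial in the dimensions and $1/\varepsilon$. It also bounds the one-way distillable key and the private capacity, with an exponential strong converse. It is exact in the degradable case and vanishes exactly in the anti-degradable case. On an explicit family of states and channels it equals $\log 4$, while every degradable extension and every bound valid for two-way distillation gives at least $\frac12\log q$, with $q$ arbitrarily large.

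## I. Introduction

### A. Background

The one-way distillable entanglement $E_{D,\to}(\rho)$ is the optimal rate at which Alice and Bob can turn copies of $\rho_{AB}$ into maximal entanglement when only Alice sends messages. Its counterpart for a channel is the quantum capacity $Q(\mathcal N)$. These are at most the one-way distillable key $K_\to(\rho)$ and the private capacity $P(\mathcal N)$, respectively. All four have regularized formulas [1], [2], and a recent preprint reports that $Q$ is uncomputable [3]. One therefore wants upper bounds that can be evaluated on any given state or channel.

For two-way distillation, the Rains bound [4] serves this purpose. It is a convex program, and it is at least as tight as every decomposition into maximally correlated states and states with positive partial transpose (PPT) [5]. However, it ignores the direction of communication. It is large for a high-dimensional 50% erasure channel, whose quantum capacity is zero.

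The main tool that does use the direction is degradability. For degradable states and channels the coherent information is the exact rate [5], [6], and processing by Bob cannot raise the rate. Following Smith and Smolin [7], one obtains the upper bounds

$$
E_{\deg}(\rho)=\inf_{\hat\rho} I(A\rangle\hat B)_{\hat\rho},\qquad Q_{\deg}(\mathcal N)=\inf_{\hat{\mathcal N}}Q^{(1)}(\hat{\mathcal N}). \tag{1}
$$

The infima run over all finite-dimensional *degradable extensions*: degradable states or channels that Bob can convert to the given one by a local channel. Decompositions into degradable and anti-degradable parts [5], [8] and flagged extensions [9] are special cases. The feasible sets in (1) are not convex, and good extensions have mostly been designed by hand for symmetric examples.

Zhu, Zhu and Wang [10] singled out this obstacle. They select one decomposition by a semidefinite program (SDP), which removes an anti-degradable component of maximal weight $w$. If $\omega$ is the normalized remainder, their bound is $E^u_{\rm rev}=(1-w)E_F(\omega)$, where $E_F$ is the entanglement of formation. Their channel bound $Q_{\rm sqz}$ still needs a degradable extension of the remainder, and they evaluate it only for qubits. Kondra et al. [11] obtained the bound $(1-w)\log\min\{d_A,d_B\}$ in all dimensions.

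These methods gain efficiency by giving up the optimization in (1). We ask whether one efficiently computable bound can do at least as well as all degradable extensions at once.

### B. Main contributions

We construct such a bound, the *exchange bound* $E_{\rm ex}$ for states and $Q_{\rm ex}$ for channels. For all finite-dimensional states and channels we prove the following (Theorems 6 and 9).

1. $E_{D,\to}\le K_\to\le E_{\rm ex}\le E_{\deg}$ and $Q\le P\le Q_{\rm ex}\le Q_{\deg}$. At higher rates than the exchange bound, the fidelity decays exponentially.
2. Both bounds can be computed to additive error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.
3. Both are additive and vanish exactly in the anti-degradable case.

In particular, they are at least as tight as $E^u_{\rm rev}$, $Q_{\rm sqz}$, and the optimal decomposition bound $E_{\rm DA}$ of [5]. The improvement over (1) can be arbitrarily large (Theorem 8).

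We also obtain efficient bounds on two quantities defined by optimizations over unbounded dimension. The quantity $E_{\rm ex}$ is a lower bound on squashed entanglement [12]. The quantity $Q_{\rm ex}$ is an upper bound on the symmetric-side-channel capacity [13], which need not be attained in any finite dimension [14].

The construction starts from an elementary observation. Anti-degradability means that Bob's system can be exchanged with a system made by the environment, without changing the global state. We measure this property by a norm, and interpolate between that norm and the operator norm.

Several ingredients have precedents. Exchange arguments underlie the converses in [11], [15]. Interpolation between the operator norm and a "causal" norm on bipartite operators is used in [16] to study Rényi conditional mutual information, and we do not claim the interpolated norm as new. The analytic family in Lemma 5 is of the kind used by Wilde for recoverability [17] and by Lami to bound PPT distillation by squashed entanglement [18]. Lemma 2 adapts an idea of Richards on positive real functions [19]. Strong converses for channel capacities were recently proved in [11], [20], [21]. Our main contribution is that properties 1 and 2 hold together.

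Section II defines the bound. Sections III and IV treat states and channels, and Section V discusses limitations. Three technical proofs are in the appendices.

## II. The exchange bound

### A. Preliminaries

All systems are finite dimensional, logarithms are natural, and $d=d_B$. We write $\|\cdot\|$ for the operator norm, $H$ for the entropy, and $S_{BB'}$ for the swap of two isomorphic systems. The coherent information is $I(A\rangle B)=H(B)-H(AB)$, and $Q^{(1)}$ is its maximum over channel inputs.

Let $\psi_{ABE}$ purify $\rho_{AB}$. The state is *degradable* if a channel on $B$ maps $\rho_{AB}$ to $\rho_{AE}$. It is *anti-degradable* if a channel on $E$ maps $\rho_{AE}$ to $\rho_{AB}$. The latter holds exactly when some state $\tau_{ABB'}$ has $\tau_{AB}=\tau_{AB'}=\rho$. A channel has either property exactly when its Choi state does.

In a *one-way key protocol* of size $M$, Alice measures her system to obtain a key $K_A$ and a public message $u$. Bob obtains $K_B$ from a measurement that may depend on $u$. If $\omega$ is the resulting state of the keys, the message and $E$, the fidelity is

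$$
F=\max_{\sigma_{uE}}\big\|\sqrt\omega\sqrt{\kappa\otimes\sigma_{uE}}\big\|_1^2,\qquad \kappa=\frac1M\sum_{k=1}^M|kk\rangle\langle kk| .
$$

The quantity $K_\to$ is the supremum of the rates achievable with $F\to1$. By Uhlmann's theorem, measuring a state that has fidelity $F$ with a maximally entangled state gives a key of fidelity at least $F$. It thus suffices to prove converses for key.

We use complex interpolation between two norms $\nu_0,\nu_1$ on a finite-dimensional space. A *family* is a bounded continuous function on $0\le\operatorname{Re}z\le1$ that is analytic in the interior. For $0<\theta<1$,

$$
\nu_\theta(W)=\inf\Big\{\max_{j=0,1}\sup_{t\in\mathbb R}\nu_j(U(j+it)):\ U\text{ a family},\ U(\theta)=W\Big\}.
$$

The following facts are standard [22, Ch. 4].

- **Interpolation.** A linear map with norms at most $M_0,M_1$ at the endpoints has norm at most $M_0^{1-\theta}M_1^\theta$ at $\theta$. In particular, $\nu_\theta\le\nu_0^{1-\theta}\nu_1^\theta$.
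- **Duality.** The dual norm $\nu_\theta^*$ is the interpolation of $\nu_0^*$ and $\nu_1^*$.
- **Reiteration.** Interpolating $\nu_0$ and $\nu_\theta$ at $\lambda$ gives $\nu_{\lambda\theta}$.
- **Calderón's inequality.** For any family $U$, $\log\nu_\theta(U(\theta))$ is at most the average of $\log\nu_j(U(j+it))$ over the boundary, with respect to harmonic measure at $\theta$.

### B. The exchange norm and its interpolation

For an operator $U$ on $BE$, define a map from operators on $B$ to operators on $E$ by

$$
T_U(X)=\operatorname{Tr}_B[(X\otimes I_E)U].
$$

We call the completely bounded norm $\nu(U)=\|T_U\|_{\rm cb}$ the *exchange norm*. Dual norms are taken with respect to the pairing $\operatorname{Tr}ZU$.

**Lemma 1.** *The exchange norm has the following properties.*

1. *$\nu(U)\le1$ if and only if $U=a^\dagger S_{BB'}b$ for some system $G$ and contractions $a,b:E\to B'G$.*
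2. *$\|U\|\le\nu(U)\le d^2\|U\|$ and $\nu(U^\dagger)=\nu(U)$.*
3. *$\nu$ does not increase when $U$ is multiplied on either side by local contractions, possibly rectangular, or when a tensor factor of $B$ is reassigned to $E$.*
4. *Both $\nu$ and $\nu^*$ are submultiplicative under tensor products.*

The proof is in Appendix A. From now on $\nu_0=\|\cdot\|$ and $\nu_1=\nu$. By interpolation and duality, items 3 and 4 hold for every $\nu_\theta$; for item 4, take tensor products of families. The reflection $U(z)\mapsto U(\bar z)^\dagger$ shows that $\nu_\theta$ is invariant under adjoints. Put

$$
\mathcal W_\theta=\{W=W^\dagger:\nu_\theta(W)\le1\}.
$$

**Definition 1.** For a state $\rho_{AB}$ with purification on $ABE$ and $0<\theta\le1$, let

$$
R_\theta(\rho)=-\frac1\theta\log\nu_\theta^*(\rho_{BE})=-\frac1\theta\log\max_{W\in\mathcal W_\theta}\operatorname{Tr}\rho_{BE}W .
$$

The *exchange bound* is $E_{\rm ex}(\rho)=\sup_\theta R_\theta(\rho)$.

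By item 3, the choice of purification does not matter. Since $\|W\|\le\nu_\theta(W)$ and $\nu(I)=d$, we have $0\le R_\theta\le\log d$. Reiteration and $\nu_0^*(\rho_{BE})=1$ give $\nu^*_{\lambda\theta}(\rho_{BE})\le\nu_\theta^*(\rho_{BE})^\lambda$. Hence $R_\theta$ is non-increasing in $\theta$, and $E_{\rm ex}=\lim_{\theta\downarrow0}R_\theta$.

Two difficulties remain. An algorithm needs a rate of convergence for this limit. The converse will need a positive definite $W$ with a controlled inverse, and an optimizer in Definition 1 may be indefinite. The next lemma, proved in Appendix B, resolves both.

**Lemma 2.** *Let $0<\theta\le\frac12$, $0<\alpha\le\theta^2/4$ and $W\in\mathcal W_\theta$. There is a positive definite $W'\in\mathcal W_\alpha$ such that, for every state $\rho_{BE}$ and every $r\in[0,\log d]$,*

$$
\operatorname{Tr}\rho_{BE}W\ge e^{-\theta r}\quad\Longrightarrow\quad\operatorname{Tr}\rho_{BE}W'^{-1}\le e^{\alpha(r+43d^2\theta)} .
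$$

Cauchy–Schwarz gives $\operatorname{Tr}\rho_{BE}W'\ge1/\operatorname{Tr}\rho_{BE}W'^{-1}$. Taking $r=R_\theta(\rho)$ and letting $\alpha\downarrow0$, we obtain

$$
R_\theta(\rho)\le E_{\rm ex}(\rho)\le R_\theta(\rho)+43d^2\theta\qquad(0<\theta\le\tfrac12). \tag{2}
$$

### C. A semidefinite program

The Choi matrix of $T_U$ is the partial transpose $U^{T_B}$. By [23], [24], $\nu(U)\le1$ holds exactly when there are $Y_0,Y_1$ with

$$
\begin{pmatrix}Y_0&U^{T_B}\\ (U^{T_B})^\dagger&Y_1\end{pmatrix}\ge0,\qquad \operatorname{Tr}_BY_0\le I_E,\qquad\operatorname{Tr}_BY_1\le I_E. \tag{3}
$$

To treat states and channels together, let $\mathcal S$ be either a single state on $BE$ or the set of all states $V\sigma V^\dagger$, for an isometry $V$ into $BE$. Put

$$
v=\max_{W\in\mathcal W_\theta}\min_{\rho\in\mathcal S}\operatorname{Tr}\rho W .
$$

Fix $0<\gamma<\theta<1$ and integers $1\le m<\ell$. Consider the following program over matrix polynomials $p(\zeta)=\sum_{j=0}^mp_j\zeta^j$:

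$$
\begin{aligned}
v'=\max_p\ &\min_{\rho\in\mathcal S}\operatorname{Re}\operatorname{Tr}\rho\,p_0\\
\text{s.t. }&\|p(\zeta)\|\le1&&\text{whenever }\zeta^\ell=1,\\
&\nu(p(\zeta))\le1&&\text{whenever }\zeta^\ell=1,\ |\arg\zeta|\le\pi(\theta-\gamma).
\end{aligned} \tag{4}
$$

The objective is either linear or a smallest eigenvalue, so (4) is an SDP by (3). Appendix C proves the following estimate.

**Lemma 3.** $\displaystyle|\log v'-\log v|\le\frac{d^2}{m\gamma^2}+\frac{2\pi d^2m^2}{\ell}+2\gamma\log d.$

## III. Applications on distillable entanglement

### A. Upper bound on one-way distillable entanglement and key

We first show that an operator of small exchange norm has small expectation on any perfect key. This gives a one-shot converse.

**Lemma 4.** *Suppose a one-way key protocol of size $M$ has fidelity $F$ on the pure state $\Psi_{ABE}$. Then every positive definite $W\in\mathcal W_\alpha$ satisfies*

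$$
F\le M^{-\alpha}\langle\Psi|W^{-1}|\Psi\rangle .
$$

**Proof.** Dilate Alice's measurement to operators $L_u:A\to K_A\tilde A$ with $\sum_uL_u^\dagger L_u=I$. Dilate Bob's measurements to isometries $V_u:B\to K_B\tilde B$. The tilded systems include copies of the outcomes.

By data processing, an optimal $\sigma_{uE}$ can be taken of the form $\sum_uq_u|u\rangle\langle u|\otimes\sigma_u$. After enlarging $\tilde A$, Uhlmann's theorem gives purifications $g_u$ of $\kappa\otimes\sigma_u$ with

$$
\sqrt F=\sum_u\sqrt{q_u}\,|\langle g_u|L_u\otimes V_u|\Psi\rangle| .
$$

Each has the form $|g_u\rangle=M^{-1/2}\sum_k|kk\rangle|g_{uk}\rangle$, where every $g_{uk}$ has marginal $\sigma_u$ on $E$.

Consider the functional $f_u(U)=\langle g_u|V_uUV_u^\dagger|g_u\rangle$. Clearly $|f_u(U)|\le\|U\|$. Suppose that $\nu(U)\le1$. Lemma 1 gives

$$
V_uUV_u^\dagger=a^\dagger S_{K_BK_B'}S_{\tilde B\tilde B'}\,b
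$$

with contractions $a,b$ defined on $E$. This operator acts trivially on $K_A$, so only terms with equal $k$ contribute to $f_u$. Moreover, $\langle k|_{K_B}S_{K_BK_B'}|k\rangle_{K_B}$ is the projector $\pi_k=|k\rangle\langle k|_{K_B'}$. Therefore

$$
|f_u(U)|\le\frac1M\sum_k\sqrt{\operatorname{Tr}\sigma_ua^\dagger\pi_ka}\,\sqrt{\operatorname{Tr}\sigma_ub^\dagger\pi_kb}\le\frac1M .
$$

Interpolation now gives $f_u(W)\le M^{-\alpha}$. Inserting $W^{1/2}W^{-1/2}$ and using Cauchy–Schwarz,

$$
|\langle g_u|L_u\otimes V_u|\Psi\rangle|^2\le M^{-\alpha}\langle\Psi|L_u^\dagger L_u\otimes W^{-1}|\Psi\rangle .
$$

A second application of Cauchy–Schwarz, to the sum over $u$, finishes the proof. ∎

Next we show that every degradable extension, of any dimension, supplies feasible points for Definition 1.

**Lemma 5.** *For every state, $E_{\rm ex}(\rho)\le E_{\deg}(\rho)$.*

**Proof.** A channel of Bob's consists of an isometry followed by reassigning a tensor factor to $E$. By item 3 of Lemma 1, both steps carry feasible operators to feasible operators with the same expectation. So $R_\theta$ cannot increase under Bob's channels. It remains to prove $E_{\rm ex}\le I(A\rangle B)$ for a degradable state.

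Apply an isometry $B\to E'G$ that dilates the degrading channel. This gives a pure state $\xi$ on $AE'GE$ with $\xi_{AE'}=\xi_{AE}$, in which Bob holds $E'G$. The vector $\eta=S_{E'E}\,\xi$ has the same marginal on $AE$ as $\xi$. Hence $\xi=Y\eta$ for a unitary $Y$ on $E'G$.

For positive definite states $\tau,\omega$ on $E'G$, define

$$
x(z)=\tau_{E'G}^{z/2}\tau_{E'}^{-z/2},\qquad y(z)=\omega_{E'}^{-z/2}\omega_{E'G}^{z/2},\qquad U(z)=Yx(z)S_{E'E}\,y(z).
$$

On $\operatorname{Re}z=0$, the operator $U(z)$ is unitary. Identifying $E'$ with $E$, we have $T_U(X)=\operatorname{Tr}_G[yXYx]$, and consequently

$$
\nu(U)\le\|\operatorname{Tr}_Gyy^\dagger\|^{1/2}\,\|\operatorname{Tr}_Gx^\dagger x\|^{1/2}.
$$

On $\operatorname{Re}z=1$ both partial traces equal $I$. Thus $\nu_\theta(U(\theta))\le1$ for every $\theta$.

Let $h(z)=\langle\xi|U(z)|\xi\rangle$. Then $h(0)=1$ and $R_\theta\le-\theta^{-1}\log|h(\theta)|$. Letting $\theta\downarrow0$ gives

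$$
E_{\rm ex}\le-h'(0)=\tfrac12\langle\eta|\log\tau_{E'}-\log\tau_{E'G}|\eta\rangle+\tfrac12\langle\xi|\log\omega_{E'}-\log\omega_{E'G}|\xi\rangle .
$$

Let $\tau\to\eta_{E'G}$ and $\omega\to\xi_{E'G}$ along mixtures with the maximally mixed state. The right side tends to $\frac12[H(G|E')_\eta+H(G|E')_\xi]$. In both states, $H(E'G)$ equals the original $H(B)$ and $H(E')$ equals the original $H(E)$. The limit is therefore $I(A\rangle B)$. ∎

**Theorem 6.** *Let $\rho_{AB}$ be any finite-dimensional bipartite state.*

1. *$E_{D,\to}(\rho)\le K_\to(\rho)\le E_{\rm ex}(\rho)\le E_{\deg}(\rho)$.*
2. *If $0<\Delta\le1$ and $\log M\ge n(E_{\rm ex}(\rho)+\Delta)$, every one-way key or entanglement protocol of size $M$ on $\rho^{\otimes n}$ has $F\le\exp[-n\Delta^3/(60000\,d^4)]$.*
3. *$E_{\rm ex}$ is additive under tensor products, and $E_{\rm ex}(\rho)=0$ if and only if $\rho$ is anti-degradable.*
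4. *Given $\rho$ with rational entries and $0<\varepsilon\le1$, one can compute $E_{\rm ex}(\rho)$ to within $\varepsilon$ in time polynomial in $d_Ad_B$, the input length and $1/\varepsilon$.*

**Proof.** *Items 1 and 2.* Apply Lemma 2 to an optimal $W$, with $r=R_\theta(\rho)$ and $\alpha=\theta^2/4$. Since $W'^{\otimes n}\in\mathcal W_\alpha$, Lemma 4 gives

$$
F\le\exp\Big[-\frac{\theta^2}{4}\big(\log M-nR_\theta-43nd^2\theta\big)\Big]. \tag{5}
$$

The choice $\theta=\Delta/(86d^2)$ proves item 2. Together with Lemma 5, this proves item 1.

*Item 3.* Submultiplicativity of $\nu_\theta$ makes $\nu_\theta^*$ supermultiplicative. It is also submultiplicative, so each $R_\theta$ is additive, and so is the limit.

Suppose $\tau_{ABB'}$ has both marginals equal to $\rho$. Choose an isometry $b:E\to B'G$ such that $b\psi$ purifies $\tau$. Then $S_{BB'}b\psi$ also purifies $\rho_{AB}$, so it equals $a\psi$ for an isometry $a$. The operator $a^\dagger S_{BB'}b$ has expectation one, and hence $R_\theta(\rho)=0$ for all $\theta$.

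Conversely, $E_{\rm ex}(\rho)=0$ implies $R_1(\rho)=0$. Thus there are contractions $a,b$ for which $a\psi=S_{BB'}b\psi$ is a unit vector. The $AB$ marginals of $a\psi$ and $b\psi$ are at most $\rho$ and have trace one, so they equal $\rho$. Hence $b\psi$ has marginal $\rho$ on both $AB$ and $AB'$.

*Item 4.* In (4), take

$$
\theta=\frac{\varepsilon}{200d^2},\qquad\gamma=\frac{\varepsilon\theta}{24d},\qquad m=\Big\lceil\frac{12d^2}{\varepsilon\theta\gamma^2}\Big\rceil,\qquad \ell=\Big\lceil\frac{76d^2m^2}{\varepsilon\theta}\Big\rceil .
$$

Each term in Lemma 3 is at most $\varepsilon\theta/12$. By (2), $-\theta^{-1}\log v'$ is within $\varepsilon/2$ of $E_{\rm ex}$. Since $v\ge d^{-\theta}$, we have $v'\ge\frac12$, and it suffices to find $v'$ to within $\varepsilon\theta/8$.

Use the purification given by $\sqrt{\rho_{AB}}$, so that $d_E=d_Ad_B$. The SDP then has polynomial size. Its feasible set has polynomial radius, because $\|p_j\|\le1$ by discrete Fourier inversion and $\operatorname{Tr}Y_j\le d_E$ in (3). The point $p=0$, $Y_j=I/(2d)$ satisfies all constraints with inverse-polynomial slack. The square root and the roots of unity may therefore be rounded to inverse-polynomial accuracy, and the ellipsoid method [25] finds the value in polynomial time. ∎

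**Corollary 7.** *For every state, $E_{\rm ex}\le E_{\deg}\le E_{\rm DA}\le E^u_{\rm rev}$ and $E_{\deg}\le E_{\rm sq}$. For degradable states, $E_{\rm ex}=I(A\rangle B)$.*

Here $E_{\rm DA}$ is the infimum, over decompositions into degradable and anti-degradable states, of the weighted coherent information of the degradable parts. The squashed entanglement $E_{\rm sq}$ is the infimum of $\frac12I(A:B|E_1)$ over extensions $\rho_{ABE_1}$.

**Proof.** The comparisons with $E_{\deg}$ use standard flag constructions (compare [7], [13]). A mixture of degradable states with a flag for Bob is degradable, and its coherent information is the average. So $E_{\deg}$ is convex.

For anti-degradable $\rho$, purify $\tau_{ABB'}$ by $G$. Take the equal superposition of giving $BG$ to Bob and $B'$ to the environment, and the reverse, with flags telling each party which share it holds. This extension is symmetric between Bob and the environment, so $E_{\deg}(\rho)=0$. Thus $E_{\deg}\le E_{\rm DA}$. Pure states are degradable, so $E_{\rm DA}\le E^u_{\rm rev}$.

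Given $\rho_{ABE_1}$, purify it by $E_2$ and give Bob one of $E_1,E_2$ at random, with a flag. Discarding $B$ and flipping the flag degrades this state. Its coherent information is $\frac12[H(B|E_1)+H(B|E_2)]=\frac12I(A:B|E_1)$.

The last claim follows from Theorem 6 and the hashing bound $E_{D,\to}\ge I(A\rangle B)$ [1]. ∎

### B. An example with an unbounded gap

Fix $q\ge2$. Let $x\in\{1,2,3,4\}$ select one of two $q$-dimensional systems and one of two bases, computational or Fourier. Let $\{\Pi_{xy}\}_y$ be the projectors on $\mathbb C^q\otimes\mathbb C^q$ that measure the selected system in the selected basis. Define a channel $\mathcal N_q$ by the isometry

$$
V|x\rangle|\varphi\rangle=\sum_y|x,y\rangle_B\otimes\Pi_{xy}|\varphi\rangle_E .
$$

Let $\mathcal M_q$ be the tensor product of $\mathcal N_q$ with the $q$-dimensional 50% erasure channel, and let $\rho_q$ be its normalized Choi state.

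**Theorem 8.** *For every $q\ge2$, we have $E_{\rm ex}(\rho_q)=K_\to(\rho_q)=\log4$. In contrast, $E_{\deg}(\rho_q)$ and the two-way distillable entanglement of $\rho_q$ are both at least $\frac12\log q$.*

**Proof.** The projector $VV^\dagger$ equals $\sum_{x,y}|xy\rangle\langle xy|\otimes\Pi_{xy}$. Its map $T_{VV^\dagger}$ is completely positive and sends $I$ to $4I$. Therefore $\nu(VV^\dagger)=4$, and

$$
4^{-\theta}VV^\dagger\in\mathcal W_\theta . \tag{6}
$$

The erasure factor is anti-degradable, so additivity gives $E_{\rm ex}(\rho_q)\le\log4$. On the other hand, both parties can measure $x$, and the state of the environment does not depend on it. Hence $K_\to(\rho_q)\ge\log4$. With two-way communication, the erasure factor alone yields the rate $\frac12\log q$.

Now take any degradable extension, with coherent information $J$ and environment $\hat E$. After an isometry, Bob's system consists of the output $B$ of $\mathcal N_q$ and a remainder $T$. By uniqueness of purifications, the global vector is

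$$
\frac12\sum_{x,y}|x\rangle_{A_X}|x,y\rangle_B\otimes(\Pi_{xy}^{\mathsf T})_{A_1A_2}|\Omega\rangle_{A_1A_2A_0T\hat E}
$$

for a unit vector $\Omega$ independent of $x,y$. Here $A_X,A_1,A_2$ are Alice's references for $\mathcal N_q$, and $A_0$ is her reference for the erasure channel. Put

$$
h=\tfrac12\big[H(A_1|\hat E)_\Omega+H(A_2|\hat E)_\Omega\big].
$$

We bound $h$ from above and from below.

Let Alice measure and announce $x$, and then measure $\{\Pi_{xy}^{\mathsf T}\}_y$, with outcome $Y_x$. Bob knows this outcome exactly. The key rate $\frac14\sum_xH(Y_x|\hat E)_\Omega$ is achievable [1], so by Theorem 6 it is at most $J$. The uncertainty relation with quantum memory [26] states that

$$
H(Y_x|\hat E)+H(Y_{x'}|\hat E)\ge\log q+H(A_j|\hat E)
$$

when $x,x'$ are the two settings for $A_j$. Summing over $j$ gives $h\le2J-\log q$.

Let $A_{j(x)}$ be the system that setting $x$ leaves unmeasured. Given $x$ and $Y_x$, the system $B$ is in a known pure state. Data processing under the degrading channel therefore gives the middle inequality in

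$$
-H(A_{j(x)}|\hat E)\le H(A_{j(x)}|TY_x)\le H(A_{j(x)}|\hat EY_x)\le H(A_{j(x)}|\hat E).
$$

The first inequality is weak monotonicity and the last is strong subadditivity. The measurement does not change the marginal of $\Omega$ on $A_{j(x)}\hat E$. Thus $h\ge0$, and $J\ge\frac12\log q$. ∎

**Remark 1.** It follows that $E_{\rm DA}$, $E^u_{\rm rev}$, the squashed entanglement and the regularized Rains bound are all at least $\frac12\log q$ on $\rho_q$.

## IV. Applications on quantum channel capacity

Let $\mathcal N$ have Stinespring isometry $V$. For an input state $\sigma$, let $\rho^\sigma_{AB}$ be the result of sending half of a purification of $\sigma$ through $\mathcal N$. Then $\rho^\sigma_{BE}=V\sigma V^\dagger$.

**Definition 2.** Put $R_\theta(\mathcal N)=\max_\sigma R_\theta(\rho^\sigma)$ and

$$
Q_{\rm ex}(\mathcal N)=\lim_{\theta\downarrow0}R_\theta(\mathcal N)=\sup_\sigma E_{\rm ex}(\rho^\sigma).
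$$

The two expressions agree because the limit is a supremum.

**Theorem 9.** *Let $\mathcal N$ be any finite-dimensional channel.*

1. *$Q(\mathcal N)\le P(\mathcal N)\le Q_{\rm ex}(\mathcal N)\le Q_{\deg}(\mathcal N)$.*
2. *The fidelity bound of Theorem 6 holds, with $Q_{\rm ex}(\mathcal N)$ in place of $E_{\rm ex}(\rho)$, for key and entanglement generation over $\mathcal N^{\otimes n}$ with free forward public communication.*
3. *$Q_{\rm ex}$ is additive, and $Q_{\rm ex}(\mathcal N)=0$ if and only if $\mathcal N$ is anti-degradable.*
4. *Given a Choi matrix with rational entries and $0<\varepsilon\le1$, one can compute $Q_{\rm ex}(\mathcal N)$ to within $\varepsilon$ in time polynomial in $d_Ad_B$, the input length and $1/\varepsilon$.*

**Proof.** The set $\mathcal W_\theta$ is compact and convex, so the minimax theorem gives

$$
e^{-\theta R_\theta(\mathcal N)}=\max_{W\in\mathcal W_\theta}\lambda_{\min}(V^\dagger WV). \tag{7}
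$$

Apply Lemma 2 to an optimizer, with $\alpha=\theta^2/4$. The resulting $W'$ works for all input states at once, so

$$
0\le V^\dagger W'^{-1}V\le e^{\alpha(R_\theta(\mathcal N)+43d^2\theta)}I .
$$

After purifying Alice's encoding, any code is a one-way protocol on a vector $(I\otimes V^{\otimes n})|\chi\rangle$. Lemma 4 with $W'^{\otimes n}$ therefore gives (5) for every $\chi$. This proves item 2 and $P\le Q_{\rm ex}$.

A degradable extension $\hat{\mathcal N}$ gives a degradable extension of each $\rho^\sigma$, with coherent information at most $Q^{(1)}(\hat{\mathcal N})$. Lemma 5 completes item 1.

Product inputs show that $R_\theta$ is superadditive on channels, and products of optimizers in (7) show that it is subadditive. The channel is anti-degradable exactly when all the states $\rho^\sigma$ are. This proves item 3.

Finally, maximize (2) over $\sigma$. By (7), the algorithm of Theorem 6 applies with $\mathcal S=\{V\sigma V^\dagger\}$, where $V$ is obtained from the square root of the Choi matrix. ∎

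**Corollary 10.** *For every finite-dimensional channel,*

$$
Q_{\rm ss}(\mathcal N)\le Q_{\rm ex}(\mathcal N)\le\min\big\{Q_{\rm sqz}(\mathcal N),\ (1-w)\log\min\{d_A,d_B\}\big\},
$$

*where $Q_{\rm ss}$ is the symmetric-side-channel capacity and $w$ is the maximal anti-degradable weight of $\mathcal N$. Moreover, $Q_{\rm ex}(\mathcal M_q)=P(\mathcal M_q)=\log4$, while $Q_{\deg}(\mathcal M_q)$ and the two-way assisted quantum capacity of $\mathcal M_q$ are at least $\frac12\log q$.*

**Proof.** We have $Q_{\rm ss}(\mathcal N)=\sup_{\mathcal A}Q(\mathcal N\otimes\mathcal A)$, where $\mathcal A$ ranges over symmetric channels [13], [14]. These are anti-degradable, so Theorem 9 gives the first inequality.

Write $\mathcal N=w\mathcal N'+(1-w)\mathcal R$ with $\mathcal N'$ anti-degradable. By the proof of Corollary 7, $E_{\rm ex}(\rho^\sigma)$ is at most $1-w$ times the value of $E_{\deg}$ on the corresponding output of $\mathcal R$. That value is at most $Q_{\deg}(\mathcal R)$, and $Q_{\rm sqz}=(1-w)Q_{\deg}(\mathcal R)$. It is also at most the entanglement of formation, hence at most $\log\min\{d_A,d_B\}$.

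For $\mathcal M_q$, the upper bound follows from (6) and additivity. Sending $x$ together with a maximally mixed state achieves private rate $\log4$. The two lower bounds follow by applying Theorem 8 to Choi states. ∎

## V. Concluding remarks

The exchange bound plays the role for one-way distillation that the Rains bound plays for two-way distillation. It replaces a non-convex search over decompositions and extensions by a convex program on one copy, and it loses nothing in doing so.

It does not dominate every other converse. It is positive on PPT states that are not anti-degradable, where the Rains bound is zero. We also claim no comparison with approximate degradability [27] or with the recent exact results for low-noise channels [28]. The polynomial in our running time has high degree, and we have not carried out numerical experiments. It would be useful to find a smaller program, and to know whether $E_{\rm ex}$ is the exact rate of a natural assisted task.

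## Appendix A: Proof of Lemma 1

*Item 1.* A map $T$ has $\|T\|_{\rm cb}\le1$ exactly when $T(X)=a^\dagger(X\otimes I_G)b$ for contractions $a,b$ [23, Ch. 8]. Since $\operatorname{Tr}_B[X_BS_{BB'}]=X_{B'}$, this map is $T_U$ for $U=a^\dagger S_{BB'}b$. The correspondence $U\mapsto T_U$ is injective.

*Item 2.* Item 1 gives $\|U\|\le\nu(U)$ and invariance under adjoints. In

$$
T_U(X)=\sum_{i,j}\langle i|X|j\rangle\,\langle j|U|i\rangle_B,
$$

each of the $d^2$ terms is a map of completely bounded norm at most $\|U\|$.

*Item 3.* The map associated with $(x\otimes y)U(x'\otimes y')$ is $X\mapsto yT_U(x'Xx)y'$, which proves the first claim. If $B=B_1B_2$, write

$$
a^\dagger S_{BB'}b=a^\dagger S_{B_1B_1'}(S_{B_2B_2'}b).
$$

This has the form in item 1 for the partition $B_1:B_2E$.

*Item 4.* For $\nu$, take tensor products in item 1. For $\nu^*$, note that $\nu(U)$ is the supremum of the absolute values of the functionals

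$$
U\mapsto\langle\xi|(T_U\otimes{\rm id})(X)|\eta\rangle,
$$

where $\|X\|\le1$ and $\xi,\eta$ are unit vectors. By the bipolar theorem, the unit ball of $\nu^*$ is their closed absolutely convex hull. The tensor product of two such functionals has the same form on the composite system. ∎

## Appendix B: Proof of Lemma 2

We modify a family through $W$ so that it equals $I$ at $z=0$, while changing it only slightly on $\operatorname{Re}z=1$. For operators, write $\operatorname{Re}C=(C+C^\dagger)/2$.

*Step 1: Cayley transform.* Put $W_1=(1-2\theta^2)W$. There is a family $U$ with $U(\theta)=W_1$ and both boundary norms at most $1-\theta^2$. After averaging with $U(\bar z)^\dagger$, we may assume that $U$ is Hermitian at real points. By Lemma 1 and the maximum principle, $\|U\|\le1-\theta^2$ on the whole strip. Therefore

$$
C=(I+U)(I-U)^{-1}
$$

satisfies $\operatorname{Re}C\ge0$ and $\|C\|\le2/\theta^2$. Also $U=I-2(C+I)^{-1}$.

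*Step 2: the modified family.* Let $c=\tan(\pi\theta/2)\le2\theta$ and $s(z)=c\cot(\pi z/2)$. On the strip, $s$ has non-negative real part and its only pole is at $0$. It is purely imaginary on the boundary, and $|s|\le c$ on $\operatorname{Re}z=1$. The only zero of $1-s^2$ is a simple zero at $\theta$, and $1-s^2\to1+c^2$ as $|\operatorname{Im}z|\to\infty$. Hence

$$
C_1(z)=\frac{C(z)-s(z)C(\theta)}{1-s(z)^2}
$$

is a family, with $C_1(0)=0$. On the boundary away from $0$, the operator $sC(\theta)$ is anti-Hermitian, so

$$
\operatorname{Re}C_1=\frac{\operatorname{Re}C}{1+|s|^2}\ge0.
$$

The maximum principle for bounded harmonic functions gives $\operatorname{Re}C_1\ge0$ everywhere. Define

$$
\tilde C=C_1+s\,(C(\theta)+I),\qquad\tilde U=I-2(\tilde C+I)^{-1}.
$$

Then $\operatorname{Re}\tilde C\ge0$, so $\|\tilde U\|\le1$. The function $\tilde U$ extends continuously to $0$ with value $I$, and it is Hermitian at real points.

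*Step 3: the right boundary.* Direct calculation gives

$$
\tilde C-C=\frac{s^2C-s^3C(\theta)}{1-s^2}+sI,\qquad \tilde U-U=2(C+I)^{-1}(\tilde C-C)(\tilde C+I)^{-1}.
$$

The operators $(C+I)^{-1}$, $(\tilde C+I)^{-1}$ and $(C+I)^{-1}C=(I+U)/2$ are contractions. On $\operatorname{Re}z=1$ we have $|1-s^2|\ge1$, and so

$$
\|\tilde U-U\|\le2\Big(c^2+\frac{2c^3}{\theta^2}+c\Big)\le40\theta .
$$

With $\delta=40d^2\theta$, Lemma 1 gives $\nu(\tilde U(1+it))\le1+\delta\le e^\delta$. The family $e^{-\delta z}\tilde U(z)$ now shows that

$$
W'=e^{-\delta\alpha}\tilde U(\alpha)\in\mathcal W_\alpha .
$$

*Step 4: positivity.* Since $\tan t/t$ is increasing, $s(\alpha)\ge\theta/\alpha$. Also $C_1(\alpha)\ge0$. Thus

$$
\tilde C(\alpha)+I\ge\frac\theta\alpha\,(C(\theta)+I)=\frac{2\theta}\alpha(I-W_1)^{-1}.
$$

Inverting gives $\tilde U(\alpha)\ge I-\alpha D$, where $D=(I-W_1)/\theta$. Because $0\le\alpha D\le\frac\theta2 I$, the operator $W'$ is positive definite and

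$$
W'^{-1}\le e^{\delta\alpha}(I-\alpha D)^{-1}\le e^{\delta\alpha}\big(I+\alpha(1+\theta)D\big).
$$

If $\operatorname{Tr}\rho_{BE}W\ge e^{-\theta r}$, then $\operatorname{Tr}\rho_{BE}D\le r+2\theta$. Finally,

$$
(1+\theta)(r+2\theta)\le r+\theta(\log d+3)\le r+3d^2\theta,
$$

and $1+t\le e^t$ gives the claim. ∎

## Appendix C: Proof of Lemma 3

Map the strip conformally onto the unit disc so that $\theta$ goes to $0$ and the line $\operatorname{Re}z=1$ goes to the arc $\Gamma=\{e^{it}:|t|<\pi\theta\}$. This is possible because that line has harmonic measure $\theta$. Harmonic measure becomes normalized arc length. Let $\Gamma'=\{e^{it}:|t|\le\pi(\theta-\gamma)\}$.

*Lower bound on $v'$.* Let $W$ be optimal for $v$, and let $0<\lambda<1$. Choose a family through $\lambda W$ with boundary norms at most one, and transfer it to the disc. Its boundary values have operator norm at most one. Their exchange norm is at most one on $\Gamma$ and at most $d^2$ elsewhere.

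Let $p$ be its Fejér mean of order $m$. This is a polynomial of degree at most $m$ with $p_0=\lambda W$. The Fejér kernel is a probability density, and for $\pi\gamma\le|t|\le\pi$ it is at most

$$
\frac1{(m+1)\sin^2(t/2)}\le\frac1{m\gamma^2}.
$$

Hence $\|p\|\le1$ on the circle and $\nu(p)\le1+d^2/(m\gamma^2)$ on $\Gamma'$. Rescaling $p$ and letting $\lambda\uparrow1$ gives

$$
\log v'\ge\log v-\frac{d^2}{m\gamma^2}.
$$

*Upper bound on $v'$.* Let $p$ be feasible in (4). Since $\ell>m$, discrete Fourier inversion gives $\|p_j\|\le1$. So $t\mapsto p(e^{it})$ is $m^2$-Lipschitz in operator norm.

Put $\beta=2\pi m^2/\ell$. Then $\|p\|\le1+\beta$ on the whole circle. Every point of $\Gamma'$ is within angle $2\pi/\ell$ of an $\ell$-th root of unity in $\Gamma'$, so $\nu(p)\le1+d^2\beta$ there. On $\Gamma\setminus\Gamma'$, which has measure $\gamma$, we have $\nu(p)\le d^2(1+\beta)$. Calderón's inequality yields

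$$
\log\nu_\theta(p_0)\le d^2\beta+2\gamma\log d .
$$

The same bound holds for $\operatorname{Re}p_0$. Rescaling this operator into $\mathcal W_\theta$ gives $\log v'\le\log v+d^2\beta+2\gamma\log d$. ∎
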